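# Black Boxes with Finitely Many Servers: Sharp Limits of the Infinite-Server Model for Tracking Poisson Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matching of arrival and departure timestamps at a queue with finitely many servers is studied. Accuracy is the probability of matching a whole busy period correctly. Anandkumar, He, Bisdikian and Agrawal assert that the infinite-server queue is the worst case, so that its accuracy is a lower bound for real systems. We determine how far this holds for Poisson arrivals and $c\ge2$ first-come first-served servers at load $\rho<c$.

Under in-order (FIFO) matching, the assertion has a counterexample for every $c$ and $\rho$. Put $\beta=(c-\rho)/\sqrt c$. Over all service laws, the largest ratio of the finite-server to the infinite-server odds of error is $H(\beta)e^{O(c^{-1/3})}$, where $H$ is explicit and of order $1+1/\beta$. Conversely, limiting the number of servers reduces the error probability by at most a factor $1+O(c^{-1/3})$. As $c\to\infty$, the infinite-server queue is thus the *best* case for FIFO matching. It is also a lower bound for all service laws, up to a vanishing error, exactly when $\beta\to\infty$.

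For log-concave service densities, we find the exact many-server ratio under the optimal matching policy. It grows like $(4/\pi)\log(1/\beta)$. If $c\to\infty$ and $\beta\to0$, the accuracy can tend to one in the infinite-server model while it tends to zero under every policy with $c$ servers.

## 1. Introduction

A transaction that crosses a legacy or third-party component may leave only two records, the time it entered and the time it left. If the component serves several transactions at once, a monitor has to guess which departure belongs to which arrival. Identifiers remove the guesswork, but they are expensive to retrofit.

Anandkumar, He, Bisdikian and Agrawal [1] asked where a limited instrumentation budget should be spent. They model each component as a queue and score it by the probability that a busy period is matched without error. The budget should go to the queues with the lowest scores. Their theory for comparing these scores is developed mainly for infinite-server queues.

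Real components have a fixed pool of servers. This is addressed in [1, Section 9] by an assertion made without proof. Fewer servers should mean less overtaking, so the infinite-server accuracy should bound the true accuracy from below. An allocation computed in the infinite-server model would then maximize a guaranteed level of performance.

Three questions follow. Is the guarantee valid? If not, by how much can it fail, and how much spare capacity restores it? Can a better matching policy repair it?

### 1.1. Technical Approach and Contributions

**Model:** Arrivals are Poisson, and $c\ge2$ servers work first-come first-served (FCFS) at load $\rho<c$. Let $P_c$ be the accuracy of FIFO matching and $\Omega_c=(1-P_c)/P_c$ its odds of error. We compare them with $P_\infty$ and $\Omega_\infty$ for the same arrival and service laws. With $\Phi$ the standard normal cdf, the answer is expressed through

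$$\beta=\frac{c-\rho}{\sqrt c},\qquad H(\beta)=\exp\sum_{k\ge1}\frac{\Phi(-\beta\sqrt k)}{k}.\tag{1}$$

**Counterexamples:** The inequality $P_c\ge P_\infty$ holds when the service density is nonincreasing. For every $c$ and $\rho$, however, some service law violates it.

**Sharp comparison:** Our main result, Theorem 1, gives an absolute constant $C$ such that every nonconstant service law satisfies

$$\Omega_c\le(1+Cc^{-1/3})H(\beta)\,\Omega_\infty,\qquad 1-P_\infty\le(1+Cc^{-1/3})(1-P_c).$$

The factor $H(\beta)$ is optimal at every load, up to the factor $1+Cc^{-1/3}$. No moment beyond the mean is assumed. The idea is that a busy period ends mostly at transactions that did not wait, while any transaction can be overtaken. We therefore count both endings and errors per non-waiting transaction.

**Optimal matching:** For log-concave service densities, FIFO matching is optimal with any number of servers. Theorem 2 finds the exact worst-case ratio for this class as $c\to\infty$. It is attained in the limit by a constant service time with a small exponential jitter.

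**Instrumentation:** Corollary 2 gives the exact many-server loss, in the worst case, from allocating identifiers according to infinite-server FIFO accuracies.

**Non-goals:** We keep the busy-period measure of [1] and make no claim about error rates per transaction. We do not optimize $C$. The extremal service laws are nearly deterministic, and they are not offered as typical workloads. Optimal matching for densities that are not log-concave is not treated.

### 1.2. Related Work

The closest work is [1], which supplies the accuracy measure, the allocation problem and the assertion examined here. Optimality of FIFO matching for log-concave service in infinite-server queues is from [2]. Grübel and Wegener [3] also study recovery of the matching in the $M/G/\infty$ queue. Whitt [4] studies the amount of overtaking per customer, including in multi-server queues, and finds more overtaking with more servers in certain cases. We know of no earlier bound relating finite-server and infinite-server busy-period accuracies.

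The scaling by $\beta$ is that of Halfin and Whitt [5]. The reduction of a deterministic multi-server queue to random walks by cyclic assignment is classical; see [6, 7]. Jelenković, Mandelbaum and Momčilović [6] identify the limiting probability of not waiting in such queues, which is $1/H(\beta)$ for Poisson arrivals. Expansions of this function are in [8, 9]. We borrow the reduction. What is new is that the same constant governs tracking, uniformly over all service laws, and that a different explicit constant governs the log-concave class.

*Organization:* Section 2 sets up the model, and Section 3 describes matching with finitely many servers. Section 4 collects the random-walk tools. Section 5 gives the counterexamples. Sections 6 and 7 treat FIFO and optimal matching. Section 8 returns to instrumentation, and Section 9 concludes. Longer proofs are in the appendices.

## 2. System Model and Formulation

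We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1. System Model

Time is scaled so that the arrival rate is one. Transaction 1 arrives at an empty queue at time $Y_1=0$, and $Y_{n+1}=Y_n+X_n$, where the $X_n$ are independent standard exponentials. The service times $T_n\ge0$ are i.i.d. copies of a nonconstant variable $T$, independent of the arrivals. Their mean is the load $\rho$.

There are $c\in\{2,3,\dots,\infty\}$ identical FCFS servers and unlimited waiting room, and $\rho<c$. A busy period lasts until the whole system is empty. The monitor sees its sorted arrival times and its sorted departure times.

| Symbol | Meaning |
|---|---|
| $P_c$, $\Omega_c$ | FIFO accuracy, and odds of error $(1-P_c)/P_c$ |
| $P_c^*$ | accuracy of the best policy that knows $c$ and the service law |
| $u$ | unit-batch probability $\mathbb P[X_1>T_1]=\mathbb Ee^{-T}$ |
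| $\omega$ | overtaking probability $\mathbb P[X_1<T_1-T_2]$ |
| $\kappa$ | $c^{-1/2}\sum_{k\ge1}k^{-3/2}$, with $\kappa=0$ for $c=\infty$ |

*Table 1: Symbol list.*

The first two transactions never wait. Together with Jensen's inequality, this gives

$$P_c\ge u\ge e^{-\rho},\qquad 1-P_c\ge\omega>0.\tag{2}$$

### 2.2. Problem Formulation

We measure the failure of the infinite-server guarantee by

$$K(c,\rho)=\sup_T\frac{\Omega_c}{\Omega_\infty},\qquad \Delta(c,\rho)=\sup_T\,(P_\infty-P_c),$$

where the suprema run over service laws of mean $\rho$. For FIFO matching, the assertion of [1] says that $K\le1$, or equivalently $\Delta\le0$. We write $K_{\rm lc}$ and $\Delta_{\rm lc}$ for the suprema over log-concave densities.

## 3. Timestamp-based Tracking with Finitely Many Servers

### 3.1. Matching Policies

FIFO matching pairs the $i$th arrival with the $i$th departure.

**Proposition 1 (Monotone and Log-Concave Densities).** *Let $T$ have density $f$.*

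*(a) If $f$ is nonincreasing on $(0,\infty)$, then $P_c\ge P_{c+1}\ge P_\infty$.*

*(b) If $f$ is log-concave, then $P_c^*=P_c$, for finite and infinite $c$.*

*Proof:* A busy period of size $b$ has timestamps $0=y_1<\dots<y_b$ and $0<d_1<\dots<d_b$, with $y_{i+1}<d_i$ for $i<b$. Put $d_j=0$ for $j\le0$. Whatever the true matching $\pi$, transaction $i$ enters service at $s_i=\max(y_i,d_{i-c})$.

Conversely, suppose that $d_{\pi(i)}>s_i$ for all $i$. Then the first $i-c$ departures belong to transactions earlier than $i$. By induction, the service times $d_{\pi(i)}-s_i$ reproduce the timestamps.

Given the arrivals, each departure time is its own service time plus a function of earlier service times. This change of variables preserves volume. The joint density of the timestamps and $\pi$ is therefore

$$e^{-d_b}\prod_{i=1}^b f(d_{\pi(i)}-s_i).\tag{3}$$

For (a), take $\pi$ to be the identity. Each $d_i-s_i$ is positive and nondecreasing in $c$, and the region of integration does not depend on $c$. For (b), the $s_i$ are nondecreasing. By concavity of $\log f$, uncrossing an inverted pair never decreases (3), so the identity is a most likely matching. $\square$

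Thus the assertion of [1] is correct for FIFO matching with exponential service, and with Weibull service of shape at most one.

### 3.2. Tracking Accuracy

Put $D_n=0$ for $n\le0$ and define

$$W_n=(D_{n-c}-Y_n)^+,\qquad D_n=Y_n+W_n+T_n.\tag{4}$$

For $c=\infty$, read $D_{n-c}=0$. As long as $D_1\le\dots\le D_n$, this recursion gives the true waiting and departure times of transactions $1,\dots,n+1$. We define the *ending* and the *inversion* at $n$ by

$$\mathcal E_n=\{D_n<Y_{n+1}\},\qquad \mathcal I_n=\{D_{n+1}<D_n\}.$$

These two events are disjoint, and ties have probability zero. Let $\tau$ be the first $n$ at which either occurs. Lemma 2 below shows that $\tau$ is finite. FIFO matching is correct exactly when $\mathcal E_\tau$ occurs.

The event $\{\tau\ge n\}$ is determined by $\mathcal F_n=\sigma(T_1,\dots,T_n,X_1,\dots,X_{n-1})$. Hence

$$P_c=\sum_{n\ge1}\mathbb E\big[e^{-W_n-T_n};\,\tau\ge n\big].\tag{5}$$

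## 4. Preliminaries: Runs of a Server

### 4.1. Random-Walk Identities

Let $S_k$ be any random walk with $S_0=0$, and let $L=\inf\{k\ge1:S_k\le0\}$. For $0\le s<1$ and $t\ge0$, the Spitzer–Baxter identities ([10], [11, Chs. XII, XVIII]) state that

$$\mathbb E\sum_{0\le k<L}s^ke^{-tS_k}=\exp\sum_{k\ge1}\frac{s^k}k\,\mathbb E[e^{-tS_k};S_k>0],\tag{6}$$

$$\sum_{k\ge0}s^k\,\mathbb Ee^{-\max_{0\le j\le k}S_j}=\exp\sum_{k\ge1}\frac{s^k}k\,\mathbb Ee^{-S_k^+},\qquad \mathbb E\max_{0\le j\le k}S_j=\sum_{j=1}^k\frac{\mathbb ES_j^+}{j}.\tag{7}$$

Identity (6) extends to $s=1$ by monotone convergence.

We also use the Berry–Esseen theorem [11, Ch. XVI]. Consider a sum of independent variables with total variance $v$, whose third absolute central moments add up to $\mu_3$. Its standardized cdf is within $O(\mu_3/v^{3/2})$ of $\Phi$.

The function $H$ decreases continuously from $H(0)=\infty$ to $H(\infty)=1$, and $H(\beta)\sim1/(\sqrt2\beta)$ as $\beta\to0$ [8, 9]. Moreover,

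$$\beta H(\beta)\ \text{ is nondecreasing},\tag{8}$$

because $-\beta(\log H)'(\beta)=\sum_k\beta k^{-1/2}\Phi'(\beta\sqrt k)\le\int_0^\infty\beta x^{-1/2}\Phi'(\beta\sqrt x)\,dx=1$.

### 4.2. Runs

Call transaction $m$ *fresh* if $W_m=0$. For any $m$, let

$$L_m=\inf\Big\{k\ge1:\ \sum_{j=0}^{k-1}T_{m+jc}\le Y_{m+kc}-Y_m\Big\}.$$

A fresh $m$ starts a *run* $m,m+c,\dots,m+(L_m-1)c$, whose members are served back to back in (4). Transaction $m+L_mc$ is fresh again. The runs partition the transactions. For $c=\infty$, each transaction is a run by itself.

We say that the run ends *narrowly* if its last departure comes after $Y_{m+L_mc-1}$. Let $L'_m\ge L_m$ be the run length obtained when $X_m$ is replaced by zero.

Write $L=L_1$, $L'=L_1'$, $U_k=\sum_{j<k}T_{1+jc}$ and $S_k=U_k-Y_{1+kc}$. Then $S_k$ is a random walk, and $W_{1+kc}=S_k$ for $k<L$.

**Lemma 1 (Run Estimates).** *Let $c\ge2$ be finite. For any service law, including one with mean at least $c$:*

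*(a) $\mathbb E\sum_{k<L}e^{-S_k/2}\le e^{2\kappa}$.*

*(b) The first run ends narrowly with probability at most $\kappa$.*

*(c) For $0\le s\le1$, $\ \sum_{k\ge0}s^k\,\mathbb P[L'>k]\le(1+\kappa)\exp\sum_{k\ge1}\frac{s^k}k\mathbb P[S_k>0]$.*

*Proof:* See Appendix A. $\square$

### 4.3. Counting Fresh Transactions

Let $\mathcal G_1$ be the sure event, and define

$$\mathcal G_n=\{W_n=0,\ \tau\ge n-1\}\setminus\mathcal E_{n-1}\quad(n\ge2),\qquad N_c=\sum_{n\ge1}\mathbb P[\mathcal G_n].$$

So $N_c$ is the expected number of fresh transactions up to $\tau$, or up to $\tau+1$ when matching fails. We use repeatedly that $\mathcal G_n$ is independent of $(T_j,X_j)_{j\ge n}$.

For $n\ge1$, let also $\mathcal G_n'=\{\tau\ge n,\ D_{n+1-c}\le Y_n\}$. On this event, transaction $n+1$ is fresh whatever the value of $X_n$.

**Lemma 2 (Fresh Transactions).** *For $2\le c\le\infty$, we have $N_c\le1/u$ and $\tau<\infty$ almost surely. In addition:*

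*(a) $\mathbb E\,\#\{n\le\tau:W_n=0\}\ge(1-\omega-1/c)N_c$.*

*(b) $\sum_n\mathbb P[\mathcal G_n']\ge(1-\omega-2/c-\kappa)N_c$.*

*(c) If an event $\mathcal A$ depends only on $(T_j,X_j)_{j\ge n}$ and is increasing in $T_n$, then $\mathbb P[\mathcal G_n'\cap\mathcal A]\ge\mathbb P[\mathcal G_n']\,\mathbb P[\mathcal A]$.*

*(d) $1-P_c\ge(1-\omega-2/c-\kappa)\,\omega N_c$, and $1-P_\infty\le\omega N_\infty$.*

*Proof:* See Appendix B. $\square$

## 5. Two Counterexamples

### 5.1. Poisson Arrivals

**Proposition 2 (Failure at Every Load).** *Let $T=0$ with probability $\varepsilon\in(0,1)$, and $T=t>0$ with probability $z=1-\varepsilon$. Then*

$$P_c=\varepsilon+\frac{ze^{-t}}{ze^{-t}+\varepsilon h_c},\qquad h_c=\exp\sum_{k\ge1}\frac{z^{kc}}k\,\mathbb P[\mathrm{Poisson}(kt)>kc],\tag{9}$$

*with $h_\infty=1$. In particular, $P_c<P_\infty$ for every finite $c\ge2$ and every load $\rho=zt<c$.*

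*Proof:* If $T_1=0$, matching is correct. Otherwise, the first transaction of the busy period with zero service time, if there is one, overtakes its predecessor. Thus $P_c=\varepsilon+\mathbb Ez^B$, where $B$ is the busy-period size when every service time equals $t$, and $z^\infty=0$.

In that deterministic queue, the endings are renewal events, so

$$\frac{\mathbb Ez^B}{1-\mathbb Ez^B}=\sum_{n\ge1}z^n\,\mathbb P[\mathcal E_n]=e^{-t}\sum_{n\ge1}z^n\,\mathbb Ee^{-W_n}.$$

For $c=\infty$, the right side is $ze^{-t}/\varepsilon$. For finite $c$ and $1\le j\le c$, Lindley's recursion shows that $W_{j+kc}$ is distributed as $\max_{0\le i\le k}S_i$. Also,

$$\mathbb Ee^{-S_k^+}=\mathbb P[Y_{kc+2}>kt]=\mathbb P[\mathrm{Poisson}(kt)\le kc].$$

By (7) with $s=z^c$, the right side equals

$$\frac{e^{-t}(z+\dots+z^c)}{(1-z^c)\,h_c}=\frac{ze^{-t}}{\varepsilon h_c}.\qquad\square$$

The atoms play no essential role. Replace $T$ by $(1-\eta)T+\eta\rho Z$, where $Z$ is an independent standard exponential. This law has a density and the same mean. The finitely many comparisons made up to $\tau$ are almost surely strict, so both accuracies converge to their original values as $\eta\to0$.

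### 5.2. Renewal Arrivals

Without Poisson arrivals, even a light load gives no guarantee.

**Proposition 3 (No Bound for Renewal Arrivals).** *For every finite $c\ge2$ and $\eta\in(0,1)$, there are a renewal arrival process and a service law, with load at most $\eta$, such that $P_\infty=1$ and $P_c\le\eta$.*

*Proof:* Let $T$ be uniform on $[2c,2c+1]$. Let an inter-arrival time equal $1$ with probability $1-\varepsilon$, and $A>2c+1$ otherwise. Two service times differ by less than any inter-arrival time, so $P_\infty=1$.

Suppose that all inter-arrival times equal 1. Then no ending occurs and every transaction after the first $c$ waits. In (4), $D_{2+kc}-D_{1+kc}$ is one plus a nondegenerate symmetric random walk, so it becomes negative almost surely. Choose $n$ such that an inversion occurs by index $n$ with probability at least $1-\eta/2$. Take $\varepsilon=\eta/(2n)$, and then take $A$ large enough to make the load at most $\eta$. $\square$

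Arrivals are Poisson in the rest of the paper.

## 6. Sharp Comparison under FIFO Matching

### 6.1. Endings and Inversions

When $\omega$ is large, the outcome is almost always decided before any transaction waits. The difficult case is small $\omega$. Let $a$ be a median of $T$, and put

$$\delta=\sqrt\omega,\qquad u_0=\mathbb E[e^{-T};T<a-\delta].$$

With probability at least $1/2$, the variable $T_2$ lies weakly on the other side of $a$ from $T_1$. Since $2\omega=\mathbb E[1-e^{-|T_1-T_2|}]$, this gives

$$\mathbb P[|T-a|>y]\le8\omega/y\qquad(0<y\le1).\tag{10}$$

In particular, $u_0\le\mathbb P[|T-a|>\delta]\le8\delta$.

**Lemma 3 (Endings per Fresh Transaction).** *If $\omega\le10^{-4}$ and $2\le c\le\infty$, then:*

*(a) $P_c\ge u_0+(1-1/c-9\delta)\,e^{-a-\delta}N_c$.*

*(b) $P_c\le8\delta+\big(1+O(\omega^{4/9}+c^{-1/2})\big)(e^{-a}+\omega^2)N_c$.*

*(c) $(1-8\delta)P_\infty\le u_0+e^{\delta-a}N_\infty$.*

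*Proof:* See Appendix C. $\square$

**Lemma 4 (Inversions per Fresh Transaction).** *If $\omega\le10^{-4}$ and $c$ is finite, then*

$$1-P_c\le\big(1+O(\delta+c^{-1/2})\big)H(\beta)\,\omega N_c.$$

*Proof:* See Appendix D. $\square$

Informally, a fresh transaction contributes about $e^{-a}$ to the probability of success in both systems. Its contribution to the probability of error is about $\omega$ with infinitely many servers, and lies between about $\omega$ and $H(\beta)\omega$ with $c$ servers.

### 6.2. The Comparison Theorem

**Theorem 1 (Sharp Comparison for All Service Laws).** *There is an absolute constant $C$ such that the following holds with $\theta_c=1+Cc^{-1/3}$. For every FCFS $M/G/c$ queue with $c\ge2$, load $\rho<c$ and nonconstant service, FIFO matching satisfies*

$$\Omega_c\le\theta_cH(\beta)\,\Omega_\infty,\tag{11}$$

$$1-P_\infty\le\theta_c\,(1-P_c).\tag{12}$$

*Moreover, for every $c\ge2$ and $0<\rho<c$,*

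$$H(\beta)/\theta_c\le K(c,\rho)\le\theta_cH(\beta).\tag{13}$$

*Proof:* See Appendix E. $\square$

Hence $K(c,\rho)$ is within absolute constant factors of $1+\sqrt c/(c-\rho)$, for any number of servers. Inequality (12) gives $P_c\le P_\infty+O(c^{-1/3})$, which reverses the asserted comparison when $c$ is large.

To convert odds into accuracies, define for $k\ge1$

$$g(k)=\sup_{x>0}\Big(\frac1{1+x}-\frac1{1+kx}\Big)=\frac{\sqrt k-1}{\sqrt k+1}=\tanh\Big(\frac{\log k}4\Big),\qquad g(\infty)=1.$$

**Corollary 1 (Square-Root Threshold).** *We have $\Delta(c,\rho)\le g(H(\beta))+O(c^{-1/3})$. If $c\to\infty$ and $\beta\to\beta_*\in[0,\infty]$, then*

$$\Delta(c,\rho)\to g(H(\beta_*)).$$

*In particular, as $c\to\infty$, we have $\Delta(c,\rho)\to0$ if and only if $(c-\rho)/\sqrt c\to\infty$.*

*Proof:* The upper bound follows from (11), since $g$ is Lipschitz in $\log k$. Proposition 2 gives $\Delta>0$, which settles the case $\beta_*=\infty$.

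For finite $\beta_*$, fix $x>0$ and take $\varepsilon=xe^{-\rho}$ and $t=\rho/z$ in (9). Then $t-\rho\to0$ and $z^{kc}\to1$ for each $k$. The central limit theorem and Fatou's lemma give $\liminf h_c\ge H(\beta_*)$. Therefore $P_\infty\to1/(1+x)$ and $\limsup P_c\le1/(1+xH(\beta_*))$. Now take the supremum over $x$. The last statement follows by passing to subsequences. $\square$

## 7. Optimal Matching under Log-Concave Service

A monitor that knew the two-point law of Proposition 2 could do better than FIFO matching. For log-concave densities it cannot, by Proposition 1(b). The loss found in this section is therefore a loss of information in the timestamps themselves.

Define

$$H(\beta,s)=\exp\sum_{k\ge1}\frac{s^k}k\Phi(-\beta\sqrt k),\qquad J(\beta)=\frac2\pi\int_0^1\sqrt{\frac s{1-s}}\;H(\beta,s)\,ds.$$

Then $1<J(\beta)<H(\beta)$ for $0<\beta<\infty$, and $J(0)=\infty$.

**Theorem 2 (Exact Ratio under the Optimal Policy).** *Consider FCFS $M/G/c$ queues with log-concave service densities. Let $c\to\infty$, with $\rho<c$ and $\beta\to\beta_*\in[0,\infty)$. Then*

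$$K_{\rm lc}(c,\rho)\to J(\beta_*),\qquad \Delta_{\rm lc}(c,\rho)\to g(J(\beta_*)).$$

*More precisely, fix $x>0$ and let $T=\rho-\sigma+\sigma Z$, where $Z$ is standard exponential and $\sigma=2xe^{-\rho}$. Then*

$$P_\infty^*\to\frac1{1+x},\qquad P_c^*\to\frac1{1+xJ(\beta_*)}.\tag{14}$$

*Finally, $J(\beta)=\frac4\pi\log\frac1\beta+O(1)$ as $\beta\to0$.*

*Proof:* See Appendix F. $\square$

Hence, when $c-\rho=o(\sqrt c)$, letting $x$ decrease slowly gives stable queues with $P_\infty\to1$ and $P_c^*\to0$. For these shifted exponentials, (3) takes the same value on all valid matchings. The limits (14) therefore hold for all three policies considered in [1]: FIFO, random and maximum-likelihood matching.

## 8. Consequences for Instrumentation

The objective in [1] is the sum of the accuracies of the queues, where each of $E$ instrumented queues counts as one.

**Corollary 2 (Cost of Planning with Infinite Servers).** *Fix $\beta>0$. Suppose that each queue is an FCFS queue with Poisson arrivals, at least $c$ servers, and spare-capacity parameter (1) at least $\beta$. Under FIFO matching, instrumenting the $E$ queues with the lowest infinite-server accuracies loses at most*

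$$E\,\big[g(H(\beta))+O(c^{-1/3})\big]$$

*against the optimal allocation. The constant $g(H(\beta))$ cannot be reduced.*

*Proof:* Pair each wrongly selected queue with a wrongly omitted one. The first has no larger infinite-server accuracy than the second. Apply (12) to the first and Corollary 1 to the second. The true accuracy of the first then exceeds that of the second by at most $g(H(\beta))+O(c^{-1/3})$.

For sharpness, take $E$ copies of the queue in the proof of Corollary 1, with $x=H(\beta)^{-1/2}$. Add $E$ queues with a fixed service law whose $P_\infty$ is slightly below $1/(1+x)$. Such a law exists by (9). For large $c$, the rule selects the added queues. Their spare-capacity parameter tends to infinity, so Theorem 1 gives $P_c-P_\infty\to0$ for them. The loss per pair comes arbitrarily close to $g(H(\beta))$. $\square$

| $\beta$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
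| Odds ratio $H(\beta)$ | 7.5 | 1.89 | 1.25 | 1.02 |
| Accuracy loss $g(H(\beta))$ | 0.465 | 0.158 | 0.056 | 0.006 |

*Table 2: Worst cases in the many-server limit, rounded.*

## 9. Conclusion

The infinite-server queue is not in general the worst case for busy-period tracking. For Poisson arrivals, FCFS service and FIFO matching, we found the largest factor by which it can understate the odds of error. The factor is determined up to constants for all $c$, and exactly as $c\to\infty$. In that limit, the model is reliable for all service laws precisely when the spare capacity is large compared with $\sqrt c$. For log-concave service, the same threshold applies to the optimal policy, with a logarithmic penalty below it.

We have not determined the worst-case ratio for optimal matching over all service laws, or the exact value of $K(c,\rho)$ for small $c$.

## Appendix A. Proof of Lemma 1

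By Stirling's formula, every Poisson law puts mass at most $(2\pi n)^{-1/2}\le(n+1)^{-1/2}$ on an integer $n\ge1$. The density of $Y_{1+kc}$ at $y$ is $\mathbb P[\mathrm{Poisson}(y)=kc-1]$. Hence $S_k$ has density at most $(kc)^{-1/2}$. Part (a) follows from (6) with $s=1$ and $t=1/2$.

Let $R_k$ be the number of arrivals in $(0,U_k]$, minus $kc$. This is an integer-valued random walk. Almost surely, $L=\inf\{k:R_k<0\}$, and the run ends narrowly exactly when $L<\infty$ and $R_L=-1$.

We use the classical cyclic-shift argument (see [10]). Suppose that $R_1,\dots,R_{k-1}\ge0$ and $R_k=-1$. A cyclic shift of the increments by $j\in\{1,\dots,k-1\}$ has partial sum $-1-R_j<0$ after $k-j$ steps. So at most one of the $k$ shifts of any sequence has the stated property. By exchangeability,

$$\mathbb P[L<\infty,\ R_L=-1]\le\sum_{k\ge1}\frac{\mathbb P[R_k=-1]}k\le\sum_{k\ge1}\frac1{k\sqrt{kc}}=\kappa.$$

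This proves (b).

Setting $X_1=0$ adds one arrival at the origin, so $L'$ is distributed as $\inf\{k:R_k<-1\}$. By the strong Markov property, this time equals $L$, plus an independent copy of $L$ on the event $\{L<\infty,R_L=-1\}$. Therefore

$$\sum_ks^k\,\mathbb P[L'>k]\le(1+\kappa)\sum_ks^k\,\mathbb P[L>k].$$

Identity (6) with $t=0$ gives (c). $\square$

## Appendix B. Proof of Lemma 2

The event $\mathcal G_n\cap\{X_n>T_n\}$ has probability $u\,\mathbb P[\mathcal G_n]$, and on it the first ending is at $n$. These events are disjoint, so $uN_c\le1$. Since $\rho<c$, every run is finite and there are infinitely many fresh transactions. On $\{\tau=\infty\}$, infinitely many $\mathcal G_n$ would occur. Hence $\tau<\infty$ almost surely.

*(a)* The first $c$ transactions are fresh, so $\mathbb P[\tau\ge c]\le N_c/c$. For $n<c$, a failure with $\tau=n$ implies $\mathcal G_n\cap\{X_n<T_n-T_{n+1}\}$. Thus

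$$1-P_c\le(\omega+1/c)N_c.\tag{15}$$

The expectation in (a) is at least $N_c-(1-P_c)$, which proves (a).

*(b)* Consider a fresh $n\le\tau$.

- If $n<c$, then $\mathcal G_n'$ occurs.
- The case $n=c$ has probability at most $N_c/c$.
- If $n>c$ and $D_{n-c}\le Y_{n-1}$, then $\mathcal G'_{n-1}$ occurs, with $n-1\ge c$.
- Otherwise, the run containing $n-c$ ends narrowly. It starts at some $m$ for which $\mathcal G_m$ occurs. By independence and Lemma 1(b), the expected number of such runs is at most $\kappa N_c$.

No event or run is used twice, so (b) follows from (a).

*(c)* The event $\mathcal G_n'$ belongs to $\mathcal F_n$. As $c\ge2$, the variable $T_n$ enters it only through the requirement $D_n\ge D_{n-1}$, so it is increasing in $T_n$. Given $T_n$, the events $\mathcal G_n'$ and $\mathcal A$ are independent, and both conditional probabilities are nondecreasing in $T_n$. Two nondecreasing functions of one variable have nonnegative covariance.

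*(d)* On $\mathcal G_n'\cap\{X_n<T_n-T_{n+1}\}$, matching fails with $\tau=n$. Sum over $n$ and use (b) and (c). The second inequality is (15) with $c=\infty$. $\square$

## Appendix C. Proof of Lemma 3

Call a transaction *short* if its service time is below $a-\delta$. By (10), this has probability $p\le8\delta<1/2$.

*(a)* In (5), a short first transaction contributes $u_0$. Each fresh $n\le\tau$ with $|T_n-a|\le\delta$ contributes at least $e^{-a-\delta}$. Since $T_n$ is independent of $\mathcal G_n$, Lemma 2(a) and (10) show that the expected number of these is at least $(1-\omega-1/c-8\delta)N_c$. Finally, $\omega\le\delta$.

*(b)* Suppose that matching succeeds and transaction 1 is not short. Let $j\le\tau$ be the last transaction that is not short. Every arrival in $(Y_j,D_j)$ belongs to the busy period and is therefore short. By Poisson thinning, the probability of this given $\mathcal F_j$ is $e^{-(1-p)(W_j+T_j)}$. Hence

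$$P_c\le p+e^{-(1-p)(a-\delta)}\,\mathbb E\sum_{j\le\tau}e^{-W_j/2}\le8\delta+e^{\delta}e^{-(1-p)a}e^{2\kappa}N_c.$$

The last step groups the transactions into runs and uses Lemma 1(a). To finish, note that

$$e^{-(1-p)a}\le(e^{-a}+\omega^2)^{1-p}\le\omega^{-2p}(e^{-a}+\omega^2),$$

and that $\omega^{-2p}\le\exp(16\sqrt\omega\log(1/\omega))=1+O(\omega^{4/9})$.

*(c)* Let $c=\infty$. Avoiding an inversion at $l$ requires $X_l\ge T_l-T_{l+1}$. Given the service times, this has probability at most $e^{T_{l+1}-T_l}$. Condition on $\mathcal F_j$ and on all service times. On $\{\tau\ge j\}$, the probability of success with $\tau=j+i$ is then at most

$$e^{-T_{j+i}}\prod_{l=j}^{j+i-1}e^{T_{l+1}-T_l}=e^{-T_j}.$$

In a successful busy period, let $j$ be the last transaction that is not short, or $j=1$ if all are short. The next $i$ transactions are all short with probability $p^i$. Summing over $i$ and $j$ gives

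$$P_\infty\le\sum_{i\ge0}p^i\Big(u_0+e^{\delta-a}\sum_{j\ge1}\mathbb P[\tau\ge j]\Big)\le\frac{u_0+e^{\delta-a}N_\infty}{1-p}.\qquad\square$$

## Appendix D. Proof of Lemma 4

**Truncation.** Put $\ell=1+\log c$ and $I=[a-\ell,a+\ell]$. Call a transaction *regular* if its service time lies in $I$. Let

$$\varepsilon=\mathbb P[T\notin I]\le8\omega,\qquad \omega_I=\mathbb P[T_1,T_2\in I,\ X_1<T_1-T_2].$$

In the identity $2\omega=\mathbb E[1-e^{-|T_1-T_2|}]$, keep the regular pairs, and the pairs with one member outside $I$ and the other within distance 1 of $a$. This gives $\omega\ge\omega_I+\varepsilon(1-8\omega)(1-1/c)$, and so

$$\omega_I+\varepsilon\le\big(1+O(\omega+1/c)\big)\,\omega.\tag{16}$$

Let $\tilde{\mathbb P}$ refer to i.i.d. service times with the law of $T$ given $T\in I$. Put

$$s=(1-\varepsilon)^c,\qquad Q=\sum_{k\ge0}s^k\,\tilde{\mathbb P}[L'>k].$$

**Charging a failure to a run.** Suppose that matching fails. There are two cases.

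In the first case, some transaction among $1,\dots,\tau+1$ is irregular. Write the first such transaction as $n=m+kc$, where $m$ starts its run. Then $\mathcal G_m$ occurs, $L_m>k$, the $kc$ transactions $m,\dots,n-1$ are regular, and $n$ is not. The event $\{L_m>k\}$ does not involve $T_n$. This case therefore has probability at most

$$N_c\sum_{k\ge0}s^k\,\tilde{\mathbb P}[L>k]\,\varepsilon\le\varepsilon QN_c.$$

In the second case, all of $1,\dots,\tau+1$ are regular. Write $\tau=m+kc$, where $m$ starts the run of $\tau$. By (4),

$$D_\tau=Y_m+\sum_{j=0}^kT_{m+jc},\qquad D_{\tau+1}\ge Y_{m+1}+\sum_{j=0}^kT_{m+1+jc}.$$

So the inversion at $\tau$ forces

$$X_m<\sum_{j=0}^k(T_{m+jc}-T_{m+1+jc}),\qquad k<L_m\le L_m'.\tag{17}$$

It follows that $X_m<\sum_{j\ge0}Z_j$, where

$$Z_j=(T_{m+jc}-T_{m+1+jc})^+\;\mathbf 1\{L_m'>j,\ \ T_m,\dots,T_{m+1+jc}\in I\}.$$

The sequence $(Z_j)$, the variable $X_m$ and the event $\mathcal G_m$ are independent. Also,

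$$\mathbb P\Big[X_m<\sum_jZ_j\Big]\le\sum_j\mathbb E[1-e^{-Z_j}]=\sum_js^j\,\tilde{\mathbb P}[L'>j]\,\omega_I=\omega_IQ.$$

Adding the two cases,

$$1-P_c\le(\omega_I+\varepsilon)\,QN_c.\tag{18}$$

**Bounding $Q$.** Under $\tilde{\mathbb P}$, the mean service time is at most $\rho/(1-\varepsilon)\le\rho+2\varepsilon c$. This may exceed $c$, but the factor $s^k$ compensates.

The variable $S_k$ is a sum of $kc$ negated exponentials and $k$ variables with values in $I$. Its variance lies between $kc$ and $k(c+\ell^2)$. The third absolute central moments of its terms add up to $O(kc+k\ell^3)=O(kc)$. Put $\beta'=\beta(1+\ell^2/c)^{-1/2}$. The Berry–Esseen theorem and the bound $\Phi'\le1/2$ give

$$\tilde{\mathbb P}[S_k>0]\le\Phi(-\beta'\sqrt k)+\varepsilon\sqrt{kc}+O\big((kc)^{-1/2}\big).$$

The middle term vanishes if $\varepsilon=0$. Otherwise,

$$\sum_{k\ge1}\frac{s^k}k\,\varepsilon\sqrt{kc}\le\varepsilon\sqrt c\int_0^\infty e^{-\varepsilon cx}x^{-1/2}\,dx=\sqrt{\pi\varepsilon}=O(\delta).$$

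Lemma 1(c) now gives $Q\le(1+O(\delta+c^{-1/2}))H(\beta')$. By (8),

$$H(\beta')\le(1+\ell^2/c)^{1/2}H(\beta)=\big(1+O(c^{-1/2})\big)H(\beta).$$

Combining this with (16) and (18) proves the lemma. $\square$

## Appendix E. Proof of Theorem 1

Let $c_0$ be a sufficiently large absolute constant. In particular, $c_0^{-3/4}\le10^{-4}$.

**Step 1: $\omega\le10^{-4}$, any $c$.** Put $\chi=e^{-a}/\omega$. Lemmas 2(d) and 3(a) give $1/\Omega_\infty\ge u_0+(1-O(\delta))\chi$.

In Lemma 3(c), use $u_0\le8\delta P_\infty+u_0(1-P_\infty)$, together with $N_\infty\le(1-P_\infty)/(\omega(1-\omega))$ from Lemma 2(d). This gives

$$(1-16\delta)P_\infty\le(1-P_\infty)\Big(u_0+\frac{e^\delta\chi}{1-\omega}\Big).$$

Therefore

$$1/\Omega_\infty=(1+O(\delta))(u_0+\chi).\tag{19}$$

For finite $c$, the factor $1-1/c-9\delta$ in Lemma 3(a) is at least $0.41$. Lemmas 3(a) and 4 give

$$\frac1{\Omega_c}\ge u_0+\frac{\chi}{(1+O(\delta+c^{-1/2}))H(\beta)}.$$

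Since $H\ge1$, we conclude that

$$\Omega_c\le\big(1+O(\delta+c^{-1/2})\big)H(\beta)\,\Omega_\infty.\tag{20}$$

**Step 2: $c\ge c_0$ and $\omega\le c^{-3/4}$.** Here $\delta\le\omega^{4/9}\le c^{-1/3}$, so (20) proves (11). Lemmas 3(b) and 2(d) give

$$P_c\le8\delta+\big(1+O(c^{-1/3})\big)(\chi+\omega)(1-P_c).$$

Thus $1-P_c\ge(1-O(c^{-1/3}))/(1+\chi)$. By (19), $1-P_\infty\le(1+O(\delta))/(1+\chi)$. This proves (12).

**Step 3: $c\ge c_0$ and $\omega>c^{-3/4}$.** Build both systems from the same variables. Their events $\mathcal E_n$ and $\mathcal I_n$ agree for $n<c$. Let $\tau_\infty$ be the stopping index of the infinite-server system. There, the events $\mathcal I_1,\mathcal I_3,\dots$ are independent, so $\mathbb P[\tau_\infty\ge n]\le(1-\omega)^{\lfloor n/2\rfloor}$. Hence

$$\xi:=\sum_{n\ge c}\mathbb P[\tau_\infty\ge n-1]\le\frac2\omega(1-\omega)^{\lfloor(c-1)/2\rfloor}=O(c^{-2}).$$

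In that system, $\mathcal E_n$ and $\mathcal I_n$ are each independent of $\{\tau_\infty\ge n-1\}$. So success with $\tau_\infty\ge c$ has probability at most $u\xi$, and failure with $\tau_\infty\ge c$ has probability at most $\omega\xi$. By (2),

$$P_c\ge(1-\xi)P_\infty,\qquad 1-P_c\ge(1-\xi)(1-P_\infty).$$

The second inequality proves (12). The first also gives $1-P_c\le(1+\xi/\omega)(1-P_\infty)$. Therefore

$$\Omega_c\le(1+O(1/c))\,\Omega_\infty,\tag{21}$$

which proves (11).

**Step 4: $c<c_0$.** It suffices to obtain absolute constants. If $\omega\le10^{-4}$, then (20) gives (11). Otherwise, (2) gives $\Omega_c\le e^{c_0}$ and $\Omega_\infty\ge10^{-4}$. For (12), Lemma 2 and (2) give

$$1-P_\infty\le\omega/u\le e^{c_0}(1-P_c).$$

**Step 5: Sharpness.** Fix $c$ and $\rho$, and let $\varepsilon\to0$ in Proposition 2, with $t=\rho/z$. By Fatou's lemma,

$$\liminf h_c\ge h:=\exp\sum_{k\ge1}\frac1k\,\mathbb P[\mathrm{Poisson}(k\rho)>kc].$$

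Formula (9) can be written as

$$1-P_c=\frac{\varepsilon z\,(h_c-e^{-t})}{ze^{-t}+\varepsilon h_c},$$

which is increasing in $h_c$. Since $P_c\le P_\infty$,

$$K(c,\rho)\ge\liminf\frac{1-P_c}{1-P_\infty}\ge\frac{h-e^{-\rho}}{1-e^{-\rho}}\ge h.$$

Finally, the Berry–Esseen theorem and the Poisson bound in Appendix A give

$$\mathbb P[\mathrm{Poisson}(k\rho)>kc]=\mathbb P[Y_{1+kc}\le k\rho]-\mathbb P[\mathrm{Poisson}(k\rho)=kc]=\Phi(-\beta\sqrt k)+O\big((kc)^{-1/2}\big).$$

Hence $h=H(\beta)e^{O(c^{-1/2})}$. Together with (11), this proves (13). $\square$

## Appendix F. Proof of Theorem 2

By Proposition 1(b), it suffices to analyze FIFO matching.

**The constant.** Let $m_k$ be the expected maximum over times $0,\dots,k$ of a random walk with standard Laplace increments. After $j$ steps, this walk is a difference of two independent Gamma$(j)$ variables. That difference equals $G(2A-1)$, where $G$ is Gamma$(2j)$ and $A$ is an independent Beta$(j,j)$ variable. Direct integration gives $\mathbb E(2A-1)^+=\frac12\binom{2j}j4^{-j}$. By (7),

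$$m_k=\sum_{j=1}^k\binom{2j}j4^{-j},\qquad\text{where}\quad\binom{2j}j4^{-j}=\frac1\pi\int_0^1\frac{s^{j-1/2}}{\sqrt{1-s}}\,ds.$$

Let $L_*$ be the first positive time at which a walk with $N(-\beta_*,1)$ increments is nonpositive. By (6), $\sum_ks^k\,\mathbb P[L_*>k]=H(\beta_*,s)$. Therefore

$$\mathbb EL_*=H(\beta_*),\qquad 2\,\mathbb Em_{L_*}=J(\beta_*).\tag{22}$$

**Comparison with Laplace increments.** Put

$$V_k=T_{1+(k-1)c}-T_{2+(k-1)c},\qquad M_k=\max_{0\le j\le k}(V_1+\dots+V_j),\qquad \sigma=\mathbb E|V_1|.$$

The $V_k$ are i.i.d. and symmetric. Convolution preserves log-concavity, so $|V_1|$ has a log-concave density on $[0,\infty)$, and hence an increasing failure rate. Such a variable is smaller in convex order than the exponential variable with the same mean [12, Section 3.A].

Apply this to $y\mapsto\varphi(y)+\varphi(-y)$ for convex $\varphi$. It shows that $V_1$ is smaller in convex order than $\sigma$ times a standard Laplace variable. Since $M_k$ is convex in each increment and $1-e^{-y}$ is concave,

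$$\mathbb EM_k\le\sigma m_k,\qquad 2\omega\ge\frac\sigma{1+\sigma}.\tag{23}$$

Both are equalities for the shifted exponential in the theorem. By Jensen's inequality and the same comparison, $\mathbb E|T-\rho|^j\le\mathbb E|V_1|^j\le j!\,\sigma^j$ for $j=2,3$.

**Decoupling.** Suppose that $\sigma\to0$, and fix an integer $r\ge1$. Let

$$\hat L=\inf\{k\ge1:k\rho\le Y_{1+kc}\},$$

which is independent of the service times. By the central limit theorem, $\hat L\wedge r$ converges in law to $L_*\wedge r$.

Let $\Lambda$ be either $L'$ or $L_2$. For $k\le r$, the walk that defines $\Lambda$ differs from $k\rho-Y_{1+kc}$ by an amount that is bounded in probability. The latter variable has density at most $c^{-1/2}$. Hence $\mathbb P[\Lambda\wedge r\ne\hat L\wedge r]\to0$. Since $\mathbb EM_r^2\le2r^2\sigma^2$, the Cauchy–Schwarz inequality and (23) give

$$\mathbb EM_{\Lambda\wedge r}=\mathbb EM_{\hat L\wedge r}+o(\sigma)\le\sigma\,\mathbb Em_{L_*\wedge r}+o(\sigma).\tag{24}$$

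The last step is an equality for the shifted exponential.

**Upper bound.** We may assume $\beta_*>0$. Laws with $\omega>c^{-3/4}$ satisfy (21), so consider any sequence of log-concave laws with $\omega\le c^{-3/4}$. By (23), $\sigma\le(2+o(1))\omega\to0$.

The derivation of (17) did not use regularity. Since $X_1$ is independent of $M_{L'}$, it gives

$$1-P_c\le N_c\,\mathbb P[X_1<M_{L'}]\le N_c\,\mathbb EM_{L'}.$$

Now $M_k-M_{k-1}\le V_k^+$, and $V_k$ is independent of $\{L'\ge k\}$. Hence

$$\mathbb EM_{L'}\le\mathbb EM_{L'\wedge r}+\frac\sigma2\,\mathbb E(L'-r)^+.$$

Lemma 1(c) with $s=1$, the Berry–Esseen theorem and the moment bounds above give $\limsup\mathbb EL'\le H(\beta_*)=\mathbb EL_*$. Since $\mathbb E(L'\wedge r)\to\mathbb E(L_*\wedge r)$, it follows that $\limsup\mathbb E(L'-r)^+\le\mathbb E(L_*-r)^+$. Apply (24), let $r\to\infty$, and use (22). The result is

$$1-P_c\le(J(\beta_*)+o(1))\,\omega N_c.$$

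Using this in place of Lemma 4 in Step 1 of Appendix E gives $\limsup K_{\rm lc}\le J(\beta_*)$. Consequently, $\limsup\Delta_{\rm lc}\le g(J(\beta_*))$.

**Lower bound.** Take the shifted exponential, and allow $\beta_*=0$. Here $\rho\sim c$, $\omega\sim\sigma/2=xe^{-\rho}$, $a=\rho+o(1)$ and $u_0\to0$. By (19), $\Omega_\infty\to x$.

Fix $r$ and define

$$\mathcal A_1=\{X_1<\sqrt\sigma\wedge M_{L_2\wedge r}\}\cap\{X_j>\sqrt\sigma\ \text{ for }2\le j\le rc\}.$$

Let $\mathcal A_m$ be the same event with all transaction indices shifted by $m-1$. It depends only on $(T_j,X_j)_{j\ge m}$. It is increasing in $T_m$, because $L_{m+1}$ does not involve $T_m$.

We claim that on $\mathcal G_m'\cap\mathcal A_m$, matching fails and $m\le\tau<m+rc$. On this event, transaction $m+1$ is fresh, and some $1\le k\le L_{m+1}\wedge r$ satisfies $X_m<\sum_{j<k}(T_{m+jc}-T_{m+1+jc})$. With $n=m+(k-1)c$,

$$D_{n+1}=Y_{m+1}+\sum_{j<k}T_{m+1+jc}<Y_m+\sum_{j<k}T_{m+jc}\le D_n.$$

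So $m\le\tau\le n$. It remains to exclude an ending at $\tau$.

- If $\tau=m$, then $X_m<\sqrt\sigma<T_m$ for large $c$, so there is no ending.
- If $\tau>m$, let $i\le\tau$ be the last such member of the run of $m+1$. Then $i+c\le n+1$ is in the same run, so it waits. Thus $Y_{\tau+1}\le Y_{i+c}<D_i\le D_\tau$, and again there is no ending.

This proves the claim. The events $\mathcal G_m'\cap\mathcal A_m$ are also disjoint. If they held for $m<m'$, then $m'\le\tau<m+rc$, and $X_{m'}$ would be both above and below $\sqrt\sigma$. By Lemma 2(b) and (c),

$$1-P_c\ge(1-o(1))\,\mathbb P[\mathcal A_1]\,N_c.$$

The variable $X_1$ is independent of the other variables in $\mathcal A_1$. The second event in the definition of $\mathcal A_1$ has probability at least $1-rc\sqrt\sigma\to1$. Also, for $y\ge0$ and $\sigma\le1$,

$$0\le y-\big(1-e^{-(y\wedge\sqrt\sigma)}\big)\le2y^2/\sqrt\sigma.$$

Using $\mathbb EM_r^2\le2r^2\sigma^2$ and the equality case of (24), we obtain

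$$\mathbb P[\mathcal A_1]=\mathbb EM_{L_2\wedge r}+o(\sigma)=\sigma\,\mathbb Em_{L_*\wedge r}+o(\sigma).$$

Put $J_r=2\,\mathbb Em_{L_*\wedge r}$. We have shown that $1-P_c\ge(J_r-o(1))\,\omega N_c$. Lemma 3(b) gives $P_c\le o(1)+(1/x+o(1))\,\omega N_c$. Hence

$$\limsup P_c\le\frac1{1+xJ_r}.$$

By (22), $J_r$ increases to $J(\beta_*)$. Together with the upper bound, this proves (14) and the limit of $K_{\rm lc}$. Taking the supremum over $x$ gives the limit of $\Delta_{\rm lc}$.

**Growth of $J$.** For $y\ge0$, we have $\frac12-y/\sqrt{2\pi}\le\Phi(-y)\le\frac12$. Also, $\sum_{k\ge1}s^k/\sqrt k\le\sqrt{\pi/(1-s)}$. Therefore

$$\frac{e^{-\beta/\sqrt{2(1-s)}}}{\sqrt{1-s}}\le H(\beta,s)\le\frac1{\sqrt{1-s}}\wedge H(\beta).$$

Since $H(\beta)=O(1/\beta)$ for $\beta\le1$, the range $1-s<\beta^2$ contributes $O(1)$ to $J(\beta)$. The remaining range contributes

$$\frac2\pi\int_{\beta^2}^1\frac{dy}y+O(1)=\frac4\pi\log\frac1\beta+O(1).\qquad\square$$
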